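# Where the Joint Score Must Be Queried for Causal Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordering by leaf removal needs a new marginal score at every step. Can the joint score stand in for these marginals? We show that the answer depends on where it is evaluated. Suppose that each observation comes with the exact joint log density and all its derivatives up to any fixed order. We construct smooth, well-conditioned additive noise models on $d$ variables, with equal-variance Gaussian noise and inverse-polynomial edge strengths, for which these records are almost independent of the graph on half of the variables. Every rule based on them needs $\exp(\Omega(d/\log d))$ observations to return a valid order. This covers sample-wise Schur elimination, covariance corrections, and empirical summaries of any size. The limitation disappears when the score can be evaluated away from the observations. Moving the removed coordinates by Langevin steps turns one approximate joint score into every marginal score that the recursion needs. The resulting procedure recovers the full graph of the same models in polynomial time, without refitting or Jacobians. For fixed edge strength and conditioning, it tolerates a dimension-free $L^2$ score error and uses $O(\log d)$ held-out observations.

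## 1 Introduction

Consider two models in which $X_1\to X_2$ and $X_2\to X_1$, respectively, and all other variables lie downstream of this pair. A leaf-based method reaches the pair last. It then needs the marginal score of $(X_1,X_2)$, whereas a model fitted once supplies the joint score. The two scores differ by contributions from the removed variables.

Several methods try to undo these contributions using derivatives at the observed points. DiffAN corrects the joint score through its Jacobian (Sanchez et al., 2023). SSTS applies Schur elimination to the averaged Jacobian (Wu & Xie, 2026). Anonymous (2027) proves that this averaged matrix cannot determine an order in general, and that repeated Schur updates of sample Hessians are also inexact. That work leaves recovery from sample-dependent scores open, and it has no guarantee for a learned score. Would a richer statistic, a better update, or a few more derivatives be enough?

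Theorem 3.1 rules out all three at polynomial sample size. We give the rule every observation, the exact joint log density at that observation, and all its derivatives up to a fixed order. Computation is unrestricted. The rule still needs $\exp(\Omega(d/\log d))$ observations, because downstream mechanisms can conceal an arbitrary graph on half of the variables.

The concealment works only when the score is examined at one point at a time. Correlating its values at two points, with the retained coordinates fixed and the removed coordinates resampled, exposes the graph again. The joint score itself can perform this resampling. Theorem 4.2 turns that observation into a finite-sample guarantee whose only assumption on the fitted score is an $L^2$ error bound.

The two theorems separate the two kinds of access on one model class. Exact derivatives at the observations require nearly exponential sample size. Polynomially many approximate first derivatives at chosen points recover the graph.

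## 2 Model, Information, and Ordering Task

**Model and observations.** An additive noise model (ANM) $M$ on a directed acyclic graph (DAG) $\mathcal G_M$ with nodes $[d]$ specifies

$$X_i=f_i(X_{\mathrm{pa}(i)})+\epsilon_i,\qquad \epsilon_i\overset{\rm iid}{\sim}\mathcal N(0,1).$$

The common noise variance is normalized to one, and the mechanisms are smooth. Write $p$ for the density, $s=\nabla\log p$ for the joint score, and $A(x)=I-\nabla f(x)$ for the Jacobian of the residual map $x\mapsto x-f(x)$.

For $0<\delta\le1$ and $\kappa,L\ge1$, the class $\mathfrak M_d(\delta,\kappa,L)$ consists of models with

$$\mathbb E(\partial_jf_i)^2\ge\delta\ \text{ on every edge } j\to i,\qquad \sup_x\|A(x)^{-1}\|_2\le\kappa,$$

$$\sup_x\|A(x)\|_2\le L,\qquad \mathbb E\|\nabla s\|_F^2\le L^4d.$$

Thus $\delta$ bounds edge strength from below, $\kappa$ bounds total effects, and $L$ controls direct effects and curvature.

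**Marginals and leaves.** A set $S$ is ancestor-closed if it contains the parents of its members. Write $s^S$ for the score of $X_S$. For such a set and $i\in S$,

$$s_i^S=-\epsilon_i+\sum_{j\in\mathrm{ch}(i)\cap S}\epsilon_j\,\partial_if_j .$$

Each $\epsilon_j$ is centered and independent of the non-descendants of $j$. Hence

$$s_i^S=\mathbb E[s_i\mid X_S],\qquad F_i^S:=\mathbb E(s_i^S)^2=1+\sum_{j\in\mathrm{ch}(i)\cap S}\mathbb E(\partial_if_j)^2. \tag{1}$$

The second identity is the equal-noise form of the CaPS leaf criterion (Xu et al., 2024). Leaves of $S$ have $F_i^S=1$, and its other nodes have $F_i^S\ge1+\delta$.

**Ordering task and information restriction.** An order is valid if it places each parent before its children. The *record of order $k$* at $x$ is

$$\mathcal R_k(x)=\big(x,\ (\partial^\alpha\log p(x))_{|\alpha|\le k}\big).$$

A *sample-point rule* is any measurable, possibly randomized, function of the records at $N$ independent observations. The case $k=2$ supplies the data, normalized log densities, scores, and Hessians. A *query rule* receives observations and may evaluate an estimate $\hat s$ of the joint score at points of its choice.

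## 3 Derivatives at the Observations Are Not Enough

The law of a record contains the law of $X$, so it identifies the graph. The question is how many records are needed. We first bound the sample size and then give the consequence for population statistics.

### 3.1 Indistinguishable Records, Arbitrary Graphs

**Theorem 3.1 (Insufficiency of sample-point information).** *Fix $k\ge2$. There are constants $c,C,d_0>0$, depending only on $k$, with the following property. Let $d\ge d_0$, $q=\lfloor d/2\rfloor$, and $\mathfrak H_d=\mathfrak M_d(d^{-C},2,2)$. There is a law $Q$ on records such that, for every DAG $G$ on $[q]$, some prior $\mathbb P_G$ on $\mathfrak H_d$ satisfies:*

1. *Almost surely, $\mathcal G_M$ induces $G$ on $[q]$, and all derivatives of the mechanisms of orders $0,\dots,k$ are bounded by $d^{-2}$.*
2. *For every $N\ge1$,*

$$\mathrm{TV}\Big(\int \mathrm{Law}_M(\mathcal R_k(X))^{\otimes N}\,d\mathbb P_G(M),\ Q^{\otimes N}\Big)\le N^2e^{-cd/\log d}.$$

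*Consequently, every sample-point rule satisfies*

$$\inf_{M\in\mathfrak H_d}\Pr{}_M(\text{the returned order is valid})\le \frac1{q!}+N^2e^{-cd/\log d}.$$

**A limit on every sample-wise correction.** The law $Q$ does not depend on $G$. A polynomial number of records therefore reveals almost nothing about the orientations or the skeleton of this subgraph. The theorem allows a rule to retain all sample Hessians, estimate covariance corrections, or refit marginal scores from the records.

**Proof idea.** Give the mechanisms random coefficients. Switching on the edges of $G$ perturbs the covariance of the random function $\log p$ by a kernel $E_0(x,x')$. A downstream node with residual $R_j$ can perturb this covariance by $R_j(x)R_j(x')$ times a kernel in its predecessors. Let each of $n$ downstream nodes cancel part of the remaining discrepancy. What is left is

$$E_0(x,x')\prod_{j=1}^n\big(1-c_jR_j(x)R_j(x')\big). \tag{2}$$

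A record sees only finitely many derivatives of this kernel at $x'=x$. There the factors are $1-c_j\epsilon_j^2$, and their product is exponentially small with high probability.

Appendix B realizes this cancellation with positive priors on ANMs. Further downstream nodes then turn nearly equal derivatives into exactly equal derivatives. Finally, a set of root variables selects among exponentially many independent copies of the construction, so that no copy is observed twice.

### 3.2 What Larger Population Summaries Omit

**Corollary 3.2 (Limit on averaged statistics).** *In the setting of Theorem 3.1, with $c$ decreased if necessary, take any list of at most $\exp(e^{cd/\log d})$ measurable functions $\Phi$ from records to $[-1,1]$. There are $M_A,M_B\in\mathfrak H_d$ with no common valid order such that every function in the list satisfies*

$$\big|\mathbb E_{M_A}\Phi(\mathcal R_k(X))-\mathbb E_{M_B}\Phi(\mathcal R_k(X))\big|\le e^{-cd/\log d}.$$

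The features need not be polynomial or continuous. Even a summary with exponentially many bounded entries must be known to precision $\exp(-\Omega(d/\log d))$ before it can guarantee an order.

## 4 Ordering from One Estimated Joint Score

If the downstream noises at $x'$ are drawn afresh, each factor in Eq. 2 has mean one and the discrepancy survives. This suggests resampling the removed coordinates. Let $\hat s$ be any measurable vector field with

$$\mathbb E_p\|\hat s(X)-s(X)\|_2^2\le\varepsilon^2.$$

It need not be a gradient or be differentiable. The error $\varepsilon$ includes any smoothing bias from denoising score matching. The observations used below are independent of the fit.

### 4.1 Recovering Marginal Scores

Fix an ancestor-closed set $S$, its complement $U$, a time $t$, a number of steps $J$, and $h=t/J$. Starting from $Z_0=x$, keep the coordinates in $S$ fixed and update

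$$Z_{j+1,U}=Z_{j,U}+h\,\hat s_U(Z_j)+\sqrt{2h}\,\xi_j,\qquad \xi_j\overset{\rm iid}\sim\mathcal N(0,I). \tag{3}$$

Let $[\,\cdot\,]_K$ denote clipping to $[-K,K]$, and define $\tilde s_i(x)=\mathbb E\big[[\hat s_i(Z_J)]_K\mid Z_0=x\big]$.

**Proposition 4.1 (Marginal scores without refitting).** *For $M\in\mathfrak M_d(\delta,\kappa,L)$ and $i\in S$,*

$$\|\tilde s_i-s_i^S\|_{L^2(p)}\le K\sqrt{t(\varepsilon^2+2hL^4d)}+\varepsilon+2Le^{-K^2/(4L^2)}+Le^{-t/\kappa^2}.$$

**Why errors do not accumulate.** Every marginal is computed directly from the original $\hat s$. Given $\kappa$, the bound does not depend on the number of removals.

**Proof idea.** The exact diffusion preserves $p$, so its paths encounter the score error under the distribution for which that error is controlled. The total-effect bound gives conditional mixing in time of order $\kappa^2$. Appendix C gives the details.

### 4.2 Selecting Leaves and Recovering Edges

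Set

$$\ell=\log\frac{64L^2}{\delta},\quad K=3L\sqrt\ell,\quad t=\kappa^2\ell,\quad \varepsilon_0=\frac{\delta}{200\,\kappa L^2\ell},\quad J=\Big\lceil\frac{2tL^4d}{\varepsilon_0^2}\Big\rceil .$$

**Algorithm 1 (Ordering by resampling).** Start with $S=[d]$ and repeat until $S$ is empty.

1. Run Eq. 3 independently from each observation $X^{(n)}$, obtaining $Z_J^{(n)}$.
2. For $i\in S$, compute $\hat F_i^S=\frac1N\sum_{n=1}^N[\hat s_i(X^{(n)})]_K\,[\hat s_i(Z_J^{(n)})]_K$.
3. Remove the smallest label $l$ with $\hat F_l^S<\min_{i\in S}\hat F_i^S+\delta/2$, and prepend it to the order.

If $l$ was removed from $S$, declare $i\in S\setminus\{l\}$ a parent of $l$ when $\hat F_i^S-\hat F_i^{S\setminus\{l\}}>\delta/2$.

**Theorem 4.2 (Graph recovery from one joint score).** *Let $M\in\mathfrak M_d(\delta,\kappa,L)$ and $0<\beta<1$. If*

$$\varepsilon\le\varepsilon_0,\qquad N\ge128K^4\delta^{-2}\log(2d^2/\beta),$$

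*then Algorithm 1 returns a valid order and the graph $\mathcal G_M$ with probability at least $1-\beta$. It uses at most $dN(J+1)$ evaluations of $\hat s$.*

**Cost and separation.** For fixed $\delta,\kappa,L,\beta$, the accuracy requirement is independent of $d$. The procedure then uses $O(\log d)$ held-out observations and $O(d^2\log d)$ score evaluations. On $\mathfrak H_d$, inverse-polynomial accuracy and polynomially many evaluations suffice. On that same class, Theorem 3.1 requires $\exp(\Omega(d/\log d))$ exact records.

## 5 Related Work

**Precision Elimination and Expected Curvature.** Schur elimination orders linear equal-variance models (Ghoshal & Honorio, 2018). CaPS supplies the leaf criterion and the use of diagonal differences to score parents, both of which Algorithm 1 adopts (Xu et al., 2024). The closest result to Theorem 3.1 is the three-variable counterexample of Anonymous (2027). It gives exact non-identifiability from one expected matrix. Our bound is quantitative and covers every rule that uses the observations and their derivatives of bounded order.

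**Access to Score Information.** SCORE and DAS re-estimate score derivatives after removals (Rolland et al., 2022; Montagna et al., 2023). DiffAN's correction expresses the next score through the current score and its Jacobian, so iterating it exactly raises the derivative order (Sanchez et al., 2023). Theorem 3.1 covers any version that keeps this order bounded and evaluates at the observations. It does not cover DiffAN's masking variant, which changes the evaluation points.

**Statistical Guarantees for Ordering.** Existing guarantees use repeated regression (Gao et al., 2020), neural estimates of score derivatives (Zhu et al., 2023), or low-dimensional Fisher information in sparse graphs (Kang et al., 2026). Theorem 4.2 reduces graph recovery to the $L^2$ error of a single joint fit.

**Sampling and Lower-Bound Techniques.** Proposition 4.1 uses established tools: path-space analysis of score error (Chen et al., 2023) and Langevin dynamics initialized at data (Koehler & Vuong, 2024). Independent perturbations on many cells are standard in nonparametric testing (Ingster & Suslina, 2003). So is the construction of priors by duality with polynomial approximation (Lepski et al., 1999). To our knowledge, the cancellation in Eq. 2 and its realization by ANMs with matching exact derivatives are new.

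## 6 Discussion and Limitations

**Scope of the lower bound.** The hard models are dense, their edges are polynomially weak, and the constants are large. The theorem concerns uniform guarantees and does not predict failure on sparse benchmarks. We do not know whether the factor $\log d$ can be removed.

**What the recovery guarantee assumes.** Theorem 4.2 takes the accuracy of $\hat s$ as an input. Learning such an estimate efficiently needs further structure: the two theorems together show that polynomially many observations cannot provide it uniformly over $\mathfrak H_d$. The procedure also needs equal noise variances and known bounds $\delta,\kappa,L$. In unstable models, $\kappa$ can grow exponentially with depth. We have not optimized the polynomial factors, and we report no experiments.

## 7 Conclusion

No fixed number of joint score derivatives at the observations yields a polynomial-sample ordering guarantee, even for smooth, well-conditioned Gaussian ANMs. On the same models, one approximate joint score recovers the graph once it can be queried along paths that move the removed coordinates. Such queries can replace refitting, whereas further processing of sample-point derivatives cannot.

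## A Construction and Supporting Results

**Shared setting.** In Appendices A and B, $k$ is fixed, $d$ is large, and $m=\lfloor d/(4\log d)\rfloor$. The letter $P$ denotes a bound of the form $d^{C'}$, where $C'$ depends only on $k$ and may increase between occurrences. A quantity is *negligible* if it is at most $e^{-c'm}$ for some $c'=c'(k)>0$. All bounds are uniform in $G$ and in the evaluation point. The parameters $\gamma,\rho,u_0,\tau,t_0$ are chosen in this order, independently of $G$, and each is at least $1/P$.

### A.1 Graph and Jets

Let $c_j=m^{-1}(1+1/m)^{j-1}$, and let $n$ be the largest index with $c_n\le1/12$. Then

$$c_n\ge1/24,\qquad n\le d/3,\qquad \sum_{i\le j}c_i\ge mc_j-1.$$

Split the coordinates as $x=(v,z,y)$.

- The $m$ nodes $z_i$ are roots.
- Each of the $q$ nodes $v_l$ has as parents all of $z$ and its parents in $G$.
- Each remaining node $y_j$ has as parents all of $z$, $v$, and $y_1,\dots,y_{j-1}$. There are at least $n+m$ such nodes.

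The *jet* of a function at $x^0$ is its Taylor polynomial of degree $k$. Jets form an algebra $\mathcal J$ of dimension at most $P$ under truncated multiplication. We use the submultiplicative norm

$$\|\phi\|=\sum_{|\alpha|\le k}d^{-3|\alpha|}\,|\partial^\alpha\phi(x^0)|/\alpha!\,.$$

We use the same norm for complex jets, and the corresponding weighted $\ell^1$ norm on the algebra $\mathcal J\otimes\mathcal J$. A product of $k+1$ jets with zero constant term vanishes in $\mathcal J$. A product of $2k+1$ elements with zero constant term vanishes in $\mathcal J\otimes\mathcal J$.

### A.2 Templates and Models

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Define

$$\chi(z)=\prod_{i=1}^m\big(1-\zeta(m|z_i|)\big),\qquad \zeta_i(x)=\prod_{j\in\mathrm{pa}(i)}\zeta(|x_j|/d).$$

Both functions have jet norm at most $2$ everywhere. Put $\mathcal B_1=(-d,d)^d$, $\mathcal B_2=[-2d,2d]^d$, and $\gamma=d^{-3k-3}$.

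A *template* $g$ assigns to each node $i$ outside $z$ a smooth function $g_i$ of its parents. It is *small* if every $\|g_i\|\le\gamma$ throughout $\mathcal B_2$. Given a small template $g^o$ for each orthant $o$ of $\mathbb R^m$, define

$$f_i(x)=\chi(z)\,\zeta_i(x)\,g_i^{o}(x)\quad\text{for }z\in o, \tag{4}$$

and set the root mechanisms to zero. The mechanisms are smooth because $\chi$ vanishes near the orthant boundaries.

The jet norms of the $f_i$ are at most $4\gamma$, so their derivatives through order $k$ are bounded by $d^{-2}$. Thus $\|\nabla f\|_2\le1/d$. The formula $-\nabla s=A^\top A-\sum_i\epsilon_i\nabla^2f_i$ then gives $\mathbb E\|\nabla s\|_F^2\le16d$. All conditions defining $\mathfrak H_d$ hold except the edge-strength bound, which is checked in Appendix B.5.

Let $\varphi$ be the standard Gaussian density. On $\mathcal B_1$, within an orthant with template $g$,

$$p=\varphi\,e^{-\chi W},\qquad W=\sum_i\Big(-x_ig_i+\tfrac12\chi g_i^2\Big),\qquad \tfrac12\le e^{-\chi W}\le2. \tag{5}$$

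The record at $x^0$ is therefore determined by $x^0$ and the jet of $W$. Write $W_j$ for the part of the sum contributed by $v,y_1,\dots,y_j$.

**Random coefficients.** For the nodes carrying $G$, take

$$g_{v_l}=\xi_l+\sum_{i\in\mathrm{pa}_G(l)}(\xi_{li}\cos v_i+\xi_{li}'\sin v_i).$$

For $0\le t\le1/(2d)$, let $\nu_t$ make these coefficients independent centered Gaussians with

$$\operatorname{Var}\xi_l=\rho^2(1-t|\mathrm{pa}_G(l)|),\qquad \operatorname{Var}\xi_{li}=\operatorname{Var}\xi'_{li}=\rho^2t.$$

At $t=0$, the law of these functions does not depend on $G$.

For each $y_j$, let $g^\theta_{y_j}$ be a polynomial of degree at most $k$ in its parents, with independent $\mathcal N(0,\rho^2)$ coefficients $\theta$ on all monomials.

Choose $\rho\ge1/P$ so that coefficients bounded by $d\rho$ give jet norms at most $\gamma/2$ on $\mathcal B_2$, for both kinds of function. Unless stated otherwise, every coefficient is conditioned to lie in $[-d\rho,d\rho]$. The discarded event has probability at most $e^{-d^2/3}$.

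### A.3 Good Evaluation Points

Define

$$\Lambda_j(y)=\sum_{i\le j}\log(1-c_iy_i^2+c_i^2y_i^4),\qquad \Lambda_0=0.$$

Call $x^0\in\mathcal B_1$ *good* if $\Lambda_j(y^0)\le\frac12-mc_j/4$ for $1\le j\le n$, and $|y_j^0|\ge1$ for at least $k+1$ indices $j>n$.

**Lemma A.1 (Most points are good).** *In every model given by Eq. 4, the probability that $X$ is not good is negligible.*

*Proof.* For $u\ge0$, the function $\psi(u)=\log(1-u+u^2)$ satisfies $|\psi(u)|\le u$ and $\psi(u)\le-u+u^2$. Let $Y$ be standard Gaussian, $0<c\le1/12$, and $0\le\lambda c\le1/12$. The inequality $e^b\le1+b+\frac12b^2e^{|b|}$ gives

$$\mathbb Ee^{\lambda\psi(cY^2)}\le1-\lambda c(1-3c)+\tfrac32(\lambda c)^2(1-2\lambda c)^{-5/2}\le e^{-\lambda c/2}.$$

Take $\lambda=1/(12c_j)$. Under $\varphi$, Markov's inequality yields

$$\Pr\big(\Lambda_j>\tfrac12-\tfrac{mc_j}4\big)\le\exp\Big(-\lambda\big(\tfrac12-\tfrac{mc_j}{4}\big)-\tfrac\lambda2(mc_j-1)\Big)=e^{-m/48}.$$

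The condition on the later coordinates fails with negligible probability by a binomial tail bound. Finally, $p\le2\varphi$ on $\mathcal B_1$, and leaving $\mathcal B_1$ requires some $|\epsilon_i|\ge d-1$. □

## B Deferred Proofs for Section 3

### B.1 Factoring the Discrepancy

Write $r_l=v_l-\chi g_{v_l}$ and $R_j=y_j-\chi g_{y_j}$. In $\mathcal J\otimes\mathcal J$, set

$$E_0=\sum_{(i,l)\in G}(r_l\otimes r_l)(\cos v_i\otimes\cos v_i+\sin v_i\otimes\sin v_i-1\otimes1),$$

$$E_j=E_{j-1}\,(1-c_jR_j\otimes R_j)\qquad(1\le j\le n).$$

The multiplication map $\phi\otimes\psi\mapsto\phi\psi$ is an algebra homomorphism. It sends $E_0$, and hence every $E_j$, to zero.

**Lemma B.1 (Polynomially many directions).** *There are at most $P$ expressions $h_a(g)$, each attached to an index $j(a)\le n$, and real weights $w_a(G,\xi)$, with the following properties.*

1. *The function $h_a(g)$ is a polynomial in $g_{y_1},\dots,g_{y_{j(a)-1}}$. Its coefficients are smooth functions of the parents of $y_{j(a)}$ and do not depend on $G$ or $\xi$.*
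2. *At any point of $\mathcal B_2$, $\|h_a(g)\|\le P$ whenever the real or complex jets $g_{y_i}$ have norm at most $\gamma$. Also $|w_a|\le P$.*
3. *At every good point, for every small template and $j\le n$,*

$$\sum_{a:\,j(a)=j}w_a\,h_a\otimes h_a=c_jE_{j-1},\qquad \|E_n\|\le Pe^{-m/96}.$$

*Proof.* Expand $r_l$ in its coefficients. This writes $E_0$ as a combination of tensors $e\otimes e'$, where $e,e'$ range over the fixed list of products

$$\{v_l,\ \chi,\ \chi\cos v_i,\ \chi\sin v_i\}\cdot\{1,\ \cos v_{i'},\ \sin v_{i'}\},\qquad l,i,i'\in[q].$$

Only the weights depend on $G$ and $\xi$. The weights, the length of the list, and the jet norms on $\mathcal B_2$ are at most $P$.

Next write

$$1-c_iR_i\otimes R_i=(1-c_iR_i^2)\otimes1+c_i(R_i^2\otimes1-R_i\otimes R_i).$$

The second summand has zero constant term. When the product over $i<j$ is expanded, only terms containing at most $2k$ such summands survive. Hence $c_jE_{j-1}$ is a combination, with weights bounded by $P$, of at most $P$ tensors $\phi\otimes\psi$ of the form

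$$\phi=e\prod_{i\in I}R_i^2\prod_{i\in I'}R_i\prod_{i<j,\ i\notin I\cup I'}(1-c_iR_i^2),\qquad \psi=e'\prod_{i\in I'}R_i.$$

Here $I,I'\subseteq[j-1]$ are disjoint and $|I|+|I'|\le2k$. These expressions do not depend on the evaluation point.

At a point of $\mathcal B_2$, we have $\|R_i-y_i^0\|\le2d^{-3}$. Since $1-u+u^2\ge\max(|1-u|,3/4)$ for $u\ge0$,

$$\max\big(\|1-c_iR_i^2\|,\ \|1-c_iR_i\otimes R_i\|\big)\le(1+2d^{-2})\big(1-c_i(y_i^0)^2+c_i^2(y_i^0)^4\big).$$

Omitting at most $2k$ factors costs at most $(4/3)^{2k}$. Therefore

$$\|\phi\|\le Pe^{\Lambda_{j-1}(y^0)},\qquad\|\psi\|\le P,\qquad\|E_n\|\le Pe^{\Lambda_n(y^0)}.$$

At a good point, $\Lambda_n\le\frac12-m/96$, which proves the bound on $E_n$.

Replace $\phi$ by $\phi'=\zeta(\Lambda_{j-1})\phi$. This preserves its jet at good points. The cutoff has jet norm at most $P$ on $\mathcal B_2$, and its jet vanishes where $\Lambda_{j-1}>2$. Thus $\|\phi'\|\le P$ throughout $\mathcal B_2$.

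Finally, $E_{j-1}$ is symmetric. We may therefore replace each $\phi'\otimes\psi$ by its symmetrization $\frac14\big((\phi'+\psi)^{\otimes2}-(\phi'-\psi)^{\otimes2}\big)$. Take the expressions $\phi'\pm\psi$ as the $h_a$. □

### B.2 Replacing Derivatives by Finite Changes

The *shear* $\Psi_{a,u}$ adds $u\,h_a(g)$ to $g_{y_{j(a)}}$ and leaves all other functions unchanged. Since $h_a$ involves only earlier functions, its inverse is $\Psi_{a,-u}$. At any evaluation point, it acts on the jets of $(g_{y_j})_{j\le n}$ by a polynomial map with Jacobian determinant one.

By Lemma B.1, we can choose $u_0\ge1/P$ with the following property on $\mathcal B_2$. Starting from jet norms at most $\gamma/2$, any $2d+1$ shears with complex parameters $|u|\le u_0$ keep the norms at most $\gamma$.

**Lemma B.2 (A bounded differentiation formula).** *There are $\tau\in[1/P,u_0/2]$ and a signed measure $\omega$ on $[-\tau,\tau]$, of total mass zero and total variation at most $P$, with the following property. Fix $x^0\in\mathcal B_2$, an index $a$, and a composition $\Psi$ of at most $d$ shears with parameters in $[-\tau,\tau]$. Let $\Phi$ be a smooth function of the jets of $(g_{y_j})_{j\le n}$ with $|\Phi|\le1$. Suppose that its first three derivatives are bounded by $D\ge1$ on jets of norm at most $\gamma$. Then $H(u)=\mathbb E_\theta\,\Phi(\Psi_{a,u}\Psi g^\theta)$ satisfies*

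$$\Big|H''(0)-\int H\,d\omega\Big|\le PD\,2^{-d}.$$

*Proof.* Let $T$ send the coefficients $\theta$ to the jets of $(g^\theta_{y_j})_{j\le n}$. It is a linear isomorphism onto the tuples of jets in the respective parent variables. The binomial formula gives $\|T\|,\|T^{-1}\|\le P$. Let $\mathcal C$ be the coefficient cube $\{\|\theta\|_\infty\le d\rho\}$, and set

$$\Theta_u=T^{-1}\Psi^{-1}\Psi_{a,u}\Psi T.$$

This map is polynomial in $(u,\theta)$, and $\Theta_0$ is the identity. For real $u$, it preserves volume and has inverse $\Theta_{-u}$.

For $\theta\in\mathcal C$ and complex $|u|\le u_0$, the choice of $u_0$ gives $\|\Theta_u\theta\|_2\le P$. The Schwarz lemma then gives $\|\Theta_u\theta-\theta\|_2\le P|u|$. Let $\varphi_\rho$ be the untruncated Gaussian density of the coefficients, extended to complex arguments. We can choose $\tau\ge1/P$ so that

$$\|\Theta_u\theta-\theta\|_\infty\le\rho,\qquad|\varphi_\rho(\Theta_u\theta)|\le2\varphi_\rho(\theta)\qquad(\theta\in\mathcal C,\ |u|\le2\tau).$$

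Consequently,

$$\tilde H(u)=\int_{\mathcal C}\Phi(\Psi T\theta)\,\varphi_\rho(\Theta_{-u}\theta)\,d\theta$$

is holomorphic and bounded by $2$ on $|u|\le2\tau$.

For real $u$, a change of variables writes $\tilde H(u)$ as the integral of $\Phi(\Psi_{a,u}\Psi T\theta)\varphi_\rho(\theta)$ over $\Theta_{-u}\mathcal C$. This set contains $\frac12\mathcal C$. Gaussian tails therefore give $|H-\tilde H|\le e^{-d^2/9}$ on $[-\tau,\tau]$. Both functions have third derivative at most $PD$ on that interval. A central second difference with step $2^{-d}$ gives

$$|H''(0)-\tilde H''(0)|\le PD\,2^{-d}.$$

Markov's polynomial inequality, applied twice, gives $|V''(0)|\le d^4\tau^{-2}\max_{[-\tau,\tau]}|V|$ for every polynomial $V$ of degree at most $d$. By the Hahn–Banach and Riesz theorems, some signed measure $\omega$ of total variation at most $d^4\tau^{-2}$ satisfies $\int V\,d\omega=V''(0)$ for all such $V$. Taking $V=1$ shows that its mass is zero.

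By Cauchy's estimates, the degree-$d$ Taylor polynomial of $\tilde H$ has error at most $2^{1-d}$ on $[-\tau,\tau]$. Applying the identity for $\omega$ to this polynomial completes the proof. □

### B.3 Positive Priors That Realize the Cancellation

The measure $\omega$ is signed. To use it in a prior, we need a base measure that dominates its own sheared copies.

Let $\Pi_0$ be the law of $(g^\theta_{y_j})_{j\le n}$. Let $\mathsf S$ apply one random shear, with $a$ uniform and $u$ drawn from the normalization of $|\omega|$. Define

$$\Pi=Z^{-1}\sum_{i=0}^{d}2^{-i}\mathsf S^i\Pi_0,\qquad \Pi'=Z^{-1}\sum_{i=0}^{d-1}2^{-i}\mathsf S^i\Pi_0,\qquad Z=\sum_{i=0}^d2^{-i}.$$

Then $\Pi$ is a probability measure on small tuples. Moreover, $\Pi-\Pi'$ has mass at most $2^{-d}$, and $\mathsf S\Pi'\le2\Pi$. The signed measures

$$\Sigma_a=\int(\Psi_{a,u})_\#\Pi'\,\omega(du)$$

therefore have mass zero and satisfy $|\Sigma_a|\le P\,\Pi$. Choose $t_0\in[1/P,1/(2d)]$ so small that, for all $G$, $\xi$, and $t\in[0,t_0]$,

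$$\Pi_{t,\xi}:=\Pi-(t_0-t)\frac{\rho^2}2\sum_aw_a(G,\xi)\,\Sigma_a$$

lies between $\frac12\Pi$ and $\frac32\Pi$. It is then a probability measure.

We now define two laws on small templates.

- Under $\mu_G$, draw $t$ uniformly from $[0,t_0]$, then $\xi\sim\nu_t$, and then $(g_{y_j})_{j\le n}\sim\Pi_{t,\xi}$.
- Under $\mu_*$, draw $\xi\sim\nu_0$ and $(g_{y_j})_{j\le n}\sim\Pi$ independently.

Under both laws, the functions $g_{y_j}$ for $j>n$ are fresh independent polynomials $g^\theta_{y_j}$. The law $\mu_*$ does not depend on $G$.

**Lemma B.3 (Approximate matching).** *Fix a good point. If $\Phi:\mathcal J\to[-1,1]$ is smooth and its first three derivatives are bounded by $D\ge1$, then*

$$\big|\mathbb E_{\mu_G}\Phi(W_n)-\mathbb E_{\mu_*}\Phi(W_n)\big|\le PDe^{-m/96}.$$

*Proof.* View $\Phi''$ as a linear functional on $\mathcal J\otimes\mathcal J$. Let $i$ be one of the nodes in $v,y_1,\dots,y_n$, with residual $r=x_i-\chi g_i$. Adding $uh$ to $g_i$ changes $W_n$ by $-urh+\frac12u^2\chi h^2$. The second derivative of $\Phi(W_n)$ at $u=0$ is therefore

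$$\Phi''[(r\otimes r)(h\otimes h)]+\Phi'[\chi h^2]. \tag{6}$$

Let $\Gamma(t)=\mathbb E_{\nu_t\otimes\Pi}\Phi(W_n)$, with $\xi$ untruncated. The derivative of a Gaussian expectation with respect to a variance is half the expected second derivative. Apply Eq. 6 with $h=\cos v_i$, $\sin v_i$, and $1$. The $\Phi'$ terms cancel because $\cos^2v_i+\sin^2v_i=1$. Thus

$$\Gamma'(t)=\frac{\rho^2}2\,\mathbb E_{\nu_t\otimes\Pi}\,\Phi''[E_0].$$

The integrand grows at most quadratically in $\xi$. Restoring the truncation in this formula, or in $\Gamma(t)$, costs at most $PD2^{-d}$.

Now apply Eq. 6 to the shears and use Lemma B.1. The $\Phi'$ terms cancel because multiplication sends each $E_{j-1}$ to zero. The remaining terms telescope:

$$\sum_aw_a\,\partial_u^2\big|_{u=0}\Phi(W_n\circ\Psi_{a,u})=\sum_{j\le n}\Phi''\big[c_j(R_j\otimes R_j)E_{j-1}\big]=\Phi''[E_0]-\Phi''[E_n].$$

The last term has magnitude at most $PDe^{-m/96}$. Integrate over $\Pi'$, and apply Lemma B.2 conditionally on $\xi$ and on the sequence of shears. Replacing $\Pi$ by $\Pi'$ costs at most $PD2^{-d}$. We obtain

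$$\Gamma'(t)=\frac{\rho^2}2\,\mathbb E_{\xi\sim\nu_t}\sum_aw_a\int\Phi(W_n)\,d\Sigma_a+O(PDe^{-m/96}).$$

By the definition of $\Pi_{t,\xi}$,

$$\mathbb E_{\mu_G}\Phi(W_n)=\frac1{t_0}\int_0^{t_0}\big(\Gamma(t)-(t_0-t)\Gamma'(t)\big)\,dt+O(PDe^{-m/96}).$$

Integration by parts shows that the first term equals $\Gamma(0)$. Up to the truncation error, this is $\mathbb E_{\mu_*}\Phi(W_n)$. □

### B.4 From Close Jets to Equal Jets

A rule with exact inputs could exploit an arbitrarily small difference. The nodes after $y_n$ remove this possibility.

**Lemma B.4 (Exact matching).** *At every good point, the laws of the jet of $W$ under $\mu_G$ and $\mu_*$ have negligible total variation distance.*

*Proof.* Let $\eta=e^{-m/400}$, and let $\mathbf n$ be a jet with independent standard Gaussian coefficients. For a Borel set $\mathcal A$, the function $\Phi(w)=\Pr(w+\eta\mathbf n\in\mathcal A)$ satisfies the hypothesis of Lemma B.3 with $D=P\eta^{-3}$. Since $3/400<1/96$, the two laws of $W_n+\eta\mathbf n$ have negligible total variation distance.

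Couple these noisy jets maximally, and then draw the underlying jets from their conditional laws. This gives a coupling with $\|W_n'-W_n\|\le P\eta$ outside a negligible event. Primes refer to the second law.

Extend the coupling through the later nodes in order. Select the first $k+1$ indices $j>n$ with $|y_j^0|\ge1$. At all other indices, and after any failure of the coupling, use the same fresh polynomial on both sides. This leaves the difference unchanged.

At a selected index, condition on the past and put $\Delta=W'_{j-1}-W_{j-1}$. This is a jet in the parents of $y_j$, with $\|\Delta\|\le P\eta$. For a complex jet $g$ in those variables with $\|g\|<1/8$, the jet $\bar r=y_j^0-\chi g$ has an inverse of norm at most $2$. Using the power series of the square root, define

$$b(g)=2\Delta\,\bar r^{-1}\Big(1+\sqrt{1-2\chi\Delta\,\bar r^{-2}}\Big)^{-1}.$$

This map is holomorphic, has norm $O(\|\Delta\|)$, and solves $\Delta-\bar rb+\frac12\chi b^2=0$. If the jets at node $y_j$ are $g$ and $g'=g+b(g)$, then

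$$W'_j-W_j=\Delta-(y_j-\chi g)b+\tfrac12\chi b^2=-(y_j-y_j^0)\,b. \tag{7}$$

We check that this choice is compatible with the required law of $g'$. By Cauchy's estimates, $g\mapsto g+b(g)$ is within $P\eta$ of the identity in $C^1$ on the coefficient cube. It is therefore injective there and maps the half-cube into the cube. Its Jacobian determinant and the ratio of Gaussian densities are both $1+O(P\eta)$. The law of $g+b(g)$ is thus within negligible total variation of the law of $g$. We can consequently draw $g'$ with exactly its required conditional law, while ensuring $g'=g+b(g)$ outside a negligible event.

The jet $b$ is a multiple of $\Delta$. Equation 7 therefore raises the order of vanishing of the difference by one and keeps its norm at most $P\eta$. After $k+1$ selected indices, the difference is zero in $\mathcal J$. □

### B.5 Proof of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Draw an independent template from $\mu_G$ for each of the $2^m$ orthants, and form the model in Eq. 4. Let $Q_G$ be the law of one record, averaged over this prior. Define $Q$ in the same way from $\mu_*$.

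**One record.** By Eq. 5, the $Q_G$-probability that $X$ is good and its record lies in a set $\mathcal A$ is

$$\int_{\text{good}}\varphi(x)\,\mathbb E_{\mu_G}\big[e^{-\chi W(x)}\mathbf 1_{\mathcal A}(\mathcal R_k(x))\big]\,dx.$$

For fixed $x$, the bracket is a function of the jet of $W$ with values in $[0,2]$. The same formula holds for $Q$ with $\mu_*$. Lemmas A.1 and B.4 show that $\mathrm{TV}(Q_G,Q)$ is negligible.

**Many records.** The roots $z$ are standard Gaussian under every choice of templates. Given $z$, the law of a record depends only on the template of its orthant. Condition on $N$ root vectors lying in distinct orthants. The records are then independent under the prior mixture and have the same conditional laws as under $Q_G^{\otimes N}$. Two root vectors share an orthant with probability at most $N^22^{-m}$. The mixture is therefore within

$$N^22^{-m}+N\,\mathrm{TV}(Q_G,Q)$$

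of $Q^{\otimes N}$ in total variation.

**Edge strengths.** By Eq. 5, the prior mean of $\mathbb E_p(\partial_jf_i)^2$ is at least

$$\frac12\int_{\mathcal B_1}\varphi\;\mathbb E_{\mu_G}\big(\partial_j(\chi g_i)\big)^2\,dx.$$

The region $\min_l|z_l|>2/m$, where $\chi=1$, has Gaussian probability at least $e^{-2}$. There are three kinds of edge.

- *Edges into a node of $y$.* Condition on the shears and on all coefficients except that of the monomial $x_j$ in $g_i^\theta$. Shears attached to node $i$ use only earlier functions, so $\partial_jg_i(x)$ equals this coefficient plus a constant. Its second moment is at least $\rho^2/2$. Passing from $\Pi$ to $\Pi_{t,\xi}$ loses at most a factor of two.
- *Edges of $G$.* Under $\nu_t$, the second moment of $\partial_jg_i$ is at least $\rho^2t/2$. Its average over $t$ is at least $\rho^2t_0/4$.
- *Edges from $z$ to $v$.* The derivative is $(\partial_j\chi)g_i$, and $\mathbb Eg_i^2\ge\rho^2/2$. The integral $\int_{\mathcal B_1}\varphi\,(\partial_j\chi)^2$ is bounded below by a positive constant.

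Each prior mean is therefore at least $2d^{-C}$ for some $C=C(k)$. Each strength is an average of $2^m$ independent orthant contributions in $[0,1]$. By Hoeffding's inequality, all strengths are at least $d^{-C}$ except with probability at most $d^2\exp(-2^{m+1}d^{-2C})$, which is negligible.

Let $\mathbb P_G$ be the prior conditioned on this event. Together with Appendix A.2, this proves both numbered claims.

**Ordering.** Draw $G$ uniformly from the $q!$ directed paths through $[q]$. Any order of the variables agrees with exactly one of these paths. Under $Q^{\otimes N}$, the output of a rule is independent of $G$, so it agrees with $G$ with probability $1/q!$. The total variation bound gives the final assertion. □

*Proof of Corollary 3.2.* Under the unconditioned prior, $\mathbb E_M\Phi$ is an average of $2^m$ independent terms in $[-1,1]$, with mean $\mathbb E_{Q_G}\Phi$. It deviates from this mean by more than $2^{-m/4}$ with probability at most $2\exp(-2^{m/2}/2)$. For small enough $c$, a union bound over the list and the edges gives a model in $\mathfrak H_d$ for which every $\mathbb E_M\Phi$ is negligibly close to $\mathbb E_Q\Phi$. Apply this once to a directed path $G$ and once to its reverse. □

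## C Deferred Proofs for Section 4

### C.1 Proof of Proposition 4.1

We use two standard results. First, let $\mathsf P_t$ be the Langevin semigroup of a smooth positive probability density with Poincaré constant at most $\kappa^2$, and let $Y$ be its stationary diffusion. The semigroup is a self-adjoint $L^2$ contraction, and

$$\|\mathsf P_t\phi-\mathbb E\phi\|_2\le e^{-t/\kappa^2}\|\phi\|_2,\qquad \mathbb E\big(\phi(Y_t)-\phi(Y_0)\big)^2\le2t\,\mathbb E\|\nabla\phi\|_2^2. \tag{8}$$

Both bounds follow from the spectral theorem (Bakry et al., 2014, Chapter 4). Second, if $B$ is a Brownian motion and $b$ is an adapted square-integrable process, the relative entropy of the law of $B+\int b$ with respect to Wiener measure is at most $\frac12\mathbb E\int\|b\|_2^2$ (Lehec, 2013, Proposition 1).

*Proof.* Let $Y_0\sim p$. Keep the coordinates in $S$ fixed and run

$$dY_U=s_U(Y)\,dt+\sqrt2\,dB.$$

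The score $s=-A^\top(x-f)$ is smooth with linear growth, so this process exists for all time. Conditionally on $Y_S$, it is the stationary Langevin diffusion of $p(x_U\mid x_S)$. If $U$ is empty, the process is constant and only the clipping error below remains.

**Mixing.** Given $X_S$, the vector $X_U$ is the image of the standard Gaussian vector $\epsilon_U$ under a map with Jacobian $(A_{UU})^{-1}=(A^{-1})_{UU}$. This map is $\kappa$-Lipschitz. By the Gaussian Poincaré inequality, the conditional law has Poincaré constant at most $\kappa^2$. Also $\mathbb Es_i^2=\mathbb E\sum_jA_{ji}^2\le L^2$. Equations 1 and 8 give

$$\|\mathsf P_ts_i-s_i^S\|_{L^2(p)}\le Le^{-t/\kappa^2}.$$

**Clipping.** We have $s_i=-\sum_jA_{ji}\epsilon_j$. In a causal order, the coefficients are predictable and satisfy $\sum_jA_{ji}^2\le L^2$. The exponential martingale gives $\Pr(|s_i|>u)\le2e^{-u^2/(2L^2)}$. Integrating this tail shows that $\psi=[\hat s_i]_K$ satisfies

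$$\|\psi-s_i\|_{L^2(p)}\le\varepsilon+2Le^{-K^2/(4L^2)}. \tag{9}$$

By contraction, the same bound holds for $\mathsf P_t\psi-\mathsf P_ts_i$.

**Score error and discretization.** On each interval $[jh,(j+1)h]$, condition on $Y_{jh}$ and apply the entropy bound with $b_u=(s_U(Y_u)-\hat s_U(Y_{jh}))/\sqrt2$. The chain rule, stationarity, and Eq. 8 give

$$\mathbb E_{x\sim p}\,\mathrm{KL}\big(\mathrm{Law}(Y_t\mid Y_0=x)\,\big\|\,\mathrm{Law}(Z_J\mid Z_0=x)\big)\le\frac14\sum_{j<J}\int_{jh}^{(j+1)h}\mathbb E\|s_U(Y_u)-\hat s_U(Y_{jh})\|_2^2\,du\le\frac t2(\varepsilon^2+2hL^4d).$$

Apply Pinsker's inequality for each starting point. Since $|\psi|\le K$,

$$\|\tilde s_i-\mathsf P_t\psi\|_{L^2(p)}\le K\sqrt{t(\varepsilon^2+2hL^4d)}.$$

Adding the three errors proves the proposition. □

### C.2 Proof of Theorem 4.2

*Proof.* Fix an ancestor-closed set $S$ and $i\in S$. We have $\mathbb E\hat F_i^S=\mathbb E[\psi\,\tilde s_i]$, while Eq. 1 gives $F_i^S=\mathbb E[s_is_i^S]$. Therefore

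$$|\mathbb E\hat F_i^S-F_i^S|\le K\|\psi-s_i\|_2+L\|\tilde s_i-s_i^S\|_2 .$$

The choice of $J$ gives $2hL^4d\le\varepsilon_0^2$. By Eq. 9 and Proposition 4.1, the bias is at most

$$LK\sqrt{2t}\,\varepsilon_0+(K+L)\varepsilon_0+2L(K+L)e^{-9\ell/4}+L^2e^{-\ell}\le\Big(\frac{3\sqrt2}{200}+\frac1{100}+\frac1{64}+\frac1{64}\Big)\delta<\frac\delta8 .$$

The $N$ summands of $\hat F_i^S$ are independent and lie in $[-K^2,K^2]$. By Hoeffding's inequality, $|\hat F_i^S-F_i^S|<\delta/4$ except with probability at most $\beta/d^2$.

Consider the deterministic sequence of sets obtained by always removing the true leaf with the smallest label. By a union bound, all estimates along this sequence have error below $\delta/4$ with probability at least $1-\beta$. On this event, Eq. 1 shows that the nodes passing the test in step 3 are exactly the current leaves. By induction, the algorithm follows this sequence and returns a valid order.

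Finally, Eq. 1 gives $F_i^S-F_i^{S\setminus\{l\}}=\mathbb E(\partial_if_l)^2$. This is zero for a non-parent and at least $\delta$ for a parent. Its estimate has error below $\delta/2$, so every parent set is recovered. □
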